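\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Exa}{Example}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bL}{\boldsymbol{\mathcal{L}}}
\allowdisplaybreaks

\title{The Minimax Value of Adaptive Weights in Self-aware Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-aware social learning, each of $N$ networked agents seeks its own true hypothesis without knowing which peers share it. The usual remedy is to adapt the combination weights to the data. We determine how much this can gain in the minimax sense. We assume conditionally independent observations, a fixed number of hypotheses, and likelihoods with a bounded condition number; agents may be unable to identify their hypotheses alone. Prior knowledge consists of convex constraints bounding the probabilities that pairs of agents disagree. On every graph and at every time, log-linear pooling with weights designed offline, given a constant factor more time, matches the best worst-case error probability of every agent up to a constant. For the total number of mistaken agents it is within a factor $O(\log N)$ of the best decentralized strategy, and on the hypercube adaptive weights do gain $\Omega(\log N)$. For deterministic assignments of hypotheses, we construct one randomized, data-independent rule that is nearly optimal for every number of disagreeing links. At fixed accuracy, and after a communication delay, it loses a logarithmic factor in that number on general graphs and a constant factor on graphs excluding a fixed minor.
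\end{abstract}

\begin{IEEEkeywords}
social learning, multiple true hypotheses, combination weights, minimax risk, random partitions.
\end{IEEEkeywords}

\section{Introduction}
In {\em social learning} \cite{jad,lal,ned}, agents on a graph test hypotheses by combining private observations with messages from their neighbors. The classical rules lead all agents to one conclusion. This is a defect when different agents observe different phenomena.

Ntemos, Bordignon, Vlaski and Sayed \cite{sasl} formulated the {\em self-aware} problem, in which each agent wants the hypothesis behind its own data. Their algorithm, SASL, weights each neighbor by the posterior probability that the two agents share a hypothesis. They prove consistency when adjacent agents with different hypotheses have disjoint sets of observationally equivalent states and every resulting cluster can identify its state. They also show that the algorithm can fail otherwise.

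There is a circularity in learning whom to trust. Cooperation is most useful while private data are inconclusive, and those same data must decide who cooperates with whom. This raises two questions. What is the best that any strategy can do on a given graph at a given time? How much of that performance requires weights that react to the data?

We answer both in the minimax sense. Call a rule {\em static} if it pools log-likelihood ratios with nonnegative weights chosen before any data are seen. The weights may depend on the graph, the likelihood models, the horizon and the pair of hypotheses being compared. Constants below depend only on the number of hypotheses and on the condition number in Assumption \ref{asm}.
\begin{enumerate}
\item Suppose that what is known about the hypotheses is a convex set of bounds on pairwise disagreement probabilities. For any weighted sum of the error probabilities of $s$ agents, a convex program yields a static rule that, with a constant factor more time, is within $O(\log 2s)$ of every decentralized strategy (Theorem \ref{main}). In particular, for each agent's own worst-case error, adaptation gains only constants (Corollary \ref{each}).
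\item The logarithm is sharp. On the hypercube, data-dependent weights reduce the total error by a factor $\Omega(\log N)$, even if static rules get polynomially more time (Theorem \ref{sharp}).
\item For deterministic assignments, we bound the minimax number of errors from both sides by the number of agents in poorly informed groups of small boundary (Theorem \ref{det}). The upper bound is attained by a static rule with little communication. On graphs excluding a fixed minor, at times large compared with the diameter, this gives a necessary and sufficient condition for almost all agents to learn, up to constant changes in time and in the number of disagreeing links (Corollary \ref{iff}).
\end{enumerate}

Adaptive selection of neighbors was developed for multi-task estimation in \cite{chen,zhao} and for decision problems in \cite{marano}. Fixed weights with a forgetting factor are analyzed on stochastic block models in \cite{shum}. These works study particular algorithms. A limit for all decentralized strategies is obtained in \cite{carp} when there is a single true hypothesis, and we use the same model of information flow.

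The closest statistical results are centralized. Building on \cite{fan}, Yu, Madrid Padilla and Rinaldo \cite{yu} recover two classes on a graph, with error bounded by a resistance-weighted cut size times a logarithm, divided by the signal-to-noise ratio. Their rate is nearly optimal in the worst case over graphs. Our bounds apply to each graph separately and allow uninformative agents. For noiseless labels, the boundaries of unlabeled sets are known to govern prediction error \cite{guil,cesa}, and Definition \ref{blind} is a noisy analogue of the quantities used there. Near-optimality of linear rules \cite{donoho} and of pooling \cite{hann} is known in other statistical models.

Our proofs borrow from metric geometry. The least favorable prior is built from the random partitions of \cite{ckr,frt}. Theorem \ref{det} uses the duality between lengths and congestion of \cite{racke,moitra}, partitions of variable scale as in \cite{leenaor}, and the greedy selection of balls of \cite{sta}.

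\subsection{Notation}
Observations, random hypotheses and decision statistics are in boldface. Logarithms are natural, $y_+=\max\{y,0\}$, $\mathbb{I}$ is an indicator, and $H_s=\sum_{t=1}^s1/t$. For a pseudometric $d$, we write $\mathcal{B}_d(k,r)=\{\ell:d(k,\ell)\le r\}$. The set of edges with exactly one endpoint in $S$ is $\partial S$.

\section{Problem Formulation}
Let $\mathcal{G}=\langle\mathcal{N},\mathcal{E}\rangle$ be a connected undirected graph with $N\ge2$ agents and hop distance $h(k,\ell)$. Let $\Theta$ be a set of $M\ge2$ hypotheses. A {\em configuration} $x\in\Theta^{\mathcal{N}}$ lists the true hypotheses of the agents, and $\cut(x)$ counts the edges whose endpoints disagree. Given $x$, the observations $\bz_{k,t}\sim L_k(\cdot|x_k)$ are independent over agents and time. The likelihoods of each agent have a common support. Define
\begin{align}
\bL_{k,t}(\theta,\theta')&\triangleq\log\frac{L_k(\bz_{k,t}|\theta)}{L_k(\bz_{k,t}|\theta')},\\
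b_k(\theta,\theta')&\triangleq-\log\int\sqrt{L_k(\zeta|\theta)L_k(\zeta|\theta')}\,d\zeta .
\end{align}
The Bhattacharyya distance $b_k(\theta,\theta')$ is zero exactly when agent $k$ cannot distinguish the two hypotheses.

\begin{Asm}\label{asm}{\bf (Condition number)}.
There is an integer $\Gamma\ge1$ such that, for all $k$ and all $\theta,\theta',\theta''\in\Theta$,
\begin{align}
\log\mathbb{E}_{\theta''}\sqrt{\frac{L_k(\bz|\theta')}{L_k(\bz|\theta)}}\le(\Gamma-1)\,b_k(\theta,\theta'),
\end{align}
where $\mathbb{E}_{\theta''}$ means that $\bz\sim L_k(\cdot|\theta'')$.
\end{Asm}

Both sides vanish for an indistinguishable pair. Hence any finite collection of models with finite alphabets and full support, as in \cite{sasl}, has a finite $\Gamma$, however many agents use them. If $M=2$ and all probabilities are at least $\alpha$, then $\Gamma=\lceil2+2/\sqrt\alpha\rceil$ works however weak the signals are. Indeed, the square root $u$ of the likelihood ratio satisfies
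\[
\mathbb{E}_\theta u^3-1=\mathbb{E}_\theta(u-1)^2(u+\tfrac12)\le(1+2/\sqrt\alpha)\,b_k .
\]
For two Gaussian hypotheses with equal variances, $\Gamma=4$ works.

In each round, agents observe and then exchange messages with their neighbors. After round $i$, agent $k$ can therefore depend only on the first
\begin{align}
n_{\ell k,i}\triangleq\big(i-(h(k,\ell)-1)_+\big)_+
\end{align}
observations of agent $\ell$ \cite{carp}. A {\em strategy} assigns to each agent an arbitrary, possibly randomized, decision $\widehat{\bx}_{k,i}$ based on these observations. Strategies may use the graph and all likelihoods. Messages are unrestricted unless stated otherwise.

\begin{Def}\label{static}{\bf (Static rule)}.
For each agent $k$ and each unordered pair $\{\theta,\theta'\}$, a static rule fixes weights $a_{\ell k,t}\ge0$ independently of the data and the configuration. The agent computes
\begin{align}\label{pool}
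\boldsymbol{\lambda}_k(\theta,\theta')=\sum_{\ell}\sum_{t\le n_{\ell k,i}}a_{\ell k,t}\,\bL_{\ell,t}(\theta,\theta')
\end{align}
and declares the $\theta$ for which $\boldsymbol{\lambda}_k(\theta,\theta')>0$ for all $\theta'\ne\theta$. If there is no such $\theta$, an error is counted.
\end{Def}

Classical log-linear learning with combination matrix $A$ and uniform initial beliefs is static, with $a_{\ell k,t}=[A^{i-t+1}]_{\ell k}$. We do not require the weights to arise from powers of one matrix. SASL is a strategy, but it is not static.

If the hypotheses are independent with a known law, the data of other agents do not change an agent's posterior. Cooperation rests on some knowledge that agents tend to agree. We express it by a nonempty compact convex set $\mathcal{D}$ of symmetric matrices in $[0,1]^{N\times N}$.

\begin{Def}{\bf (Admissible prior)}.
A distribution $\pi$ on configurations is admissible if, for some $D\in\mathcal{D}$, we have $\pi(\bx_k\ne\bx_\ell)\le D_{k\ell}$ for all $k,\ell$.
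\end{Def}

Two examples are the requirement that neighbors disagree with probability at most $\epsilon$, and the requirement $\mathbb{E}\cut(\bx)\le K$. For importance weights $v_k\ge0$, not all zero, the minimax risk is
\begin{align}
\mathsf{R}_i(v)\triangleq\inf_{\text{strategies}}\ \sup_{\pi\text{ admissible}}\ \sum_kv_k\,\mathbb{P}_\pi(\widehat{\bx}_{k,i}\ne\bx_k).
\end{align}
Restricting the infimum to static rules defines $\mathsf{R}^{\rm st}_i(v)$.

\section{Static Combination Weights}
Pooling tolerates disagreeing agents as long as they carry a small share of the weighted evidence.

\begin{Lem}\label{chernoff}{\bf (Pooling with disagreeing agents)}.
Let Assumption \ref{asm} hold, let $a_\ell\in[0,1]$, and put $\boldsymbol{\lambda}=\sum_\ell a_\ell\sum_{t\le n_\ell}\bL_{\ell,t}(\theta,\theta')$. For every configuration $x$,
\begin{align}
\log\mathbb{P}_x(\boldsymbol{\lambda}\le0)\le-\sum_\ell a_\ell n_\ell b_\ell(\theta,\theta')\big(1-\Gamma\,\mathbb{I}_{x_\ell\ne\theta}\big).
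\end{align}
\end{Lem}
\begin{proof}
The probability is at most $\mathbb{E}e^{-\boldsymbol{\lambda}/2}$, which factors over the observations. By Jensen's inequality, each factor is at most $(\mathbb{E}e^{-\bL_{\ell,t}/2})^{a_\ell}$. The inner expectation equals $e^{-b_\ell}$ if $x_\ell=\theta$, and is at most $e^{(\Gamma-1)b_\ell}$ otherwise.
\end{proof}

Fix a time $i$ and a pair $\{\theta,\theta'\}$. The information that can reach $k$ from an agent $\ell$, or from a set $S$, is
\begin{align}
I_{\ell k}\triangleq n_{\ell k,i}\,b_\ell(\theta,\theta'),\qquad I_k(S)\triangleq\sum_{\ell\in S}I_{\ell k}.
\end{align}
Let $\mathcal{W}_k$ consist of the vectors $w\ge0$ with $\sum_\ell w_\ell\le1$ and $w_\ell=0$ whenever $I_{\ell k}=0$. The entry $w_\ell$ is the share of its evidence that $k$ takes from $\ell$. Put
\begin{align}
z_k(w)&\triangleq\max_{\ell:I_{\ell k}>0}\frac{w_\ell}{4\Gamma I_{\ell k}},\qquad \phi(z)\triangleq ze^{-1/z},\\
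F_k(w,d)&\triangleq1-\sum_\ell w_\ell+\sum_\ell w_\ell\,d(k,\ell)+\phi(z_k(w)),
\end{align}
with $z_k(0)=0$ and $\phi(0)=0$. Thus $F_k$ charges for unassigned evidence, for evidence from agents likely to disagree, and for noise.

Let $\mathcal{M}$ be the compact convex set of pseudometrics on $\mathcal{N}$ that lie entrywise below some $D\in\mathcal{D}$. The weights are designed by solving
\begin{align}\label{program}
\mathsf{U}_i^{\theta\theta'}(v)\triangleq\min_{w^k\in\mathcal{W}_k,\ k\in\mathcal{N}}\ \max_{d\in\mathcal{M}}\ \sum_kv_kF_k(w^k,d).
\end{align}
Since $\phi$ is increasing and $\phi''(z)=z^{-3}e^{-1/z}>0$, this is a convex program. Its inner problem is a linear program when $\mathcal{D}$ is a polytope. Let $\mathsf{U}_i(v)$ be the largest value of \eqref{program} over all pairs.

\noindent\rule{\linewidth}{0.5mm}\\
\textbf{Algorithm. Static self-aware pooling.}\\[-2mm]
\rule{\linewidth}{0.5mm}
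\begin{enumerate}
\item Offline, solve \eqref{program} for every pair of hypotheses.
\item For each pair, if $w^k_\ell>0$ and $t\le16\Gamma n_{\ell k,i}$, set
\[
a_{\ell k,t}=\frac{w^k_\ell}{4\Gamma I_{\ell k}\,z_k(w^k)}\in[0,1].
\]
Set all other weights to zero.
\item At time $16\Gamma i$, each agent evaluates \eqref{pool} and decides as in Definition \ref{static}.
\end{enumerate}
\vspace{-2mm}\rule{\linewidth}{0.5mm}

The required observations arrive in time, because $16\Gamma n_{\ell k,i}\le n_{\ell k,16\Gamma i}$.

\section{Analysis of the Algorithm}
For a fixed time, pair and pseudometric $d$, define the {\em information radius} $r_k(d)$ as the largest $r\in\{\frac14,\frac18,\frac1{16},\ldots\}$ satisfying
\begin{align}\label{radius}
4\Gamma\,I_k(\mathcal{B}_d(k,r))\le\log(1/r).
\end{align}
It measures how much disagreement an agent must accept in order to collect enough evidence. The key step is to make this much error unavoidable for many agents under one prior, although their radii may have very different scales.

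\begin{Lem}\label{prior}{\bf (A common unfavorable prior)}.
Let Assumption \ref{asm} hold. Fix a time $i$, a pair of hypotheses, a pseudometric $d$ and a set $\mathcal{T}$ of $s\ge1$ agents. There is a prior $\pi$ such that
\begin{align}\label{stretch}
\pi(\bx_a\ne\bx_b)\le8H_s\,d(a,b),\qquad a,b\in\mathcal{N},
\end{align}
and such that every strategy satisfies
\begin{align}\label{forced}
\mathbb{P}_\pi(\widehat{\bx}_{k,i}\ne\bx_k)\ge r_k(d)/6,\qquad k\in\mathcal{T}.
\end{align}
\end{Lem}
\begin{proof}{\em See} Appendix \ref{appA}.\end{proof}

\begin{Thm}\label{main}{\bf (Near-optimality of static weights)}.
Under Assumption \ref{asm}, for every graph, every $\mathcal{D}$, every $i\ge1$ and every $v$ with $s$ nonzero entries,
\begin{align}\label{twosided}
\mathsf{R}_i(v)\ge\frac{\mathsf{U}_i(v)}{192H_s},\qquad
\mathsf{R}^{\rm st}_{16\Gamma i}(v)\le\Gamma M^2\,\mathsf{U}_i(v).
\end{align}
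The algorithm above attains the second bound. Consequently,
\begin{align}\label{gap}
\mathsf{R}^{\rm st}_{16\Gamma i}(v)\le192\,\Gamma M^2H_s\,\mathsf{R}_i(v).
\end{align}
\end{Thm}
\begin{proof}{\em See} Appendix \ref{appB}.\end{proof}

Inequality \eqref{gap} has no additive term and needs no identifiability condition. It also holds before information has had time to cross the network. For an agent that cares only about its own error, the network size disappears.

\begin{Cor}\label{each}{\bf (Individual guarantees)}.
Under Assumption \ref{asm}, for every $\mathcal{D}$ and $i$ there is one static rule with the following property. For every agent $k$, its worst-case error probability at time $16\Gamma i$ is at most $192\Gamma M^2$ times the smallest worst-case error probability that any strategy can give $k$ at time $i$.
\end{Cor}
\begin{proof}
Apply Theorem \ref{main} with $v$ supported on $k$. This fixes only the weights used by $k$, so it can be done separately for every agent.
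\end{proof}

\begin{Cor}\label{local}{\bf (An explicit local rule)}.
Let Assumption \ref{asm} hold, and let the admissible priors be those under which each pair of neighbors disagrees with probability at most $\epsilon>0$. Put $d=\min\{1,\epsilon h\}$, and let $r_k^\star$ be the maximum of $r_k(d)$ over pairs of hypotheses. Then agent $k$ has worst-case error at least $r_k^\star/48$ at time $i$ under every strategy. It attains error at most $4\Gamma M^2r_k^\star$ at time $16\Gamma i$ by giving, for each pair, unit weight to the first $16\Gamma n_{\ell k,i}$ observations of every $\ell$ within $2r_k(d)/\epsilon$ hops.
\end{Cor}
\begin{proof}
This $d$ is the largest element of $\mathcal{M}$. Use \eqref{mixture} with $s=1$ for the lower bound, and \eqref{pairerror} with the vector in \eqref{ballweights} for the upper bound. The upper bound is trivial if $r_k^\star=1/4$.
\end{proof}

For the network as a whole, the factor $H_s$ cannot be improved.

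\begin{Thm}\label{sharp}{\bf (Adaptive weights can gain a logarithm)}.
Let $\mathcal{G}$ be the hypercube with $N=2^n$ agents, let $\Theta=\{-1,1\}$, and let $\bz_{k,t}$ be Gaussian with mean $x_k$ and variance $\sqrt N$, so that $\Gamma=4$. Let neighbors disagree with probability at most $1/n$, and let $v_k=1/N$. For all large $n$ and all $n+1\le i\le N^{0.02}$,
\begin{align}
\mathsf{R}^{\rm st}_i(v)\ge2^{-22},\qquad \mathsf{R}_i(v)\le41/n .
\end{align}
The second bound is attained by \eqref{pool} with data-dependent weights in $\{0,1\}$.
\end{Thm}
\begin{proof}{\em See} Appendix \ref{appC}.\end{proof}

\subsection{Deterministic Configurations}
The design \eqref{program} needs $\mathcal{D}$, averages over a prior, and may use long messages. We now remove these three features, at the cost of an accuracy parameter and a delay.

\begin{Def}\label{blind}{\bf (Blind groups)}.
A set $S\subseteq\mathcal{N}$ is blind at time $i$ if $i\sum_{k\in S}b_k(\theta,\theta')<1$ for some $\theta\ne\theta'$. We write $\mathsf{B}_i(K)$ for the largest total size of disjoint blind sets $S_1,S_2,\ldots$ with $\sum_j|\partial S_j|\le K$.
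\end{Def}

Let $m$ be the largest size of a connected blind set, and put $\beta=\log(3+m)\le\log(3+N)$. If $\mathcal{G}$ excludes the complete graph on $q$ vertices as a minor, one may take $\beta=q^2$ instead. Below, $C$ denotes constants that depend only on $M$ and $\Gamma$.

\begin{Thm}\label{det}{\bf (Limits for deterministic configurations)}.
Let Assumption \ref{asm} hold and fix $i\ge1$.
\begin{enumerate}
\item For every $K$, every strategy makes at least $\mathsf{B}_i(K)/30$ expected errors at time $i$ on some $x$ with $\cut(x)\le K$.
\item For every $\delta\in(0,\frac12)$ and $\tau\in\{1,2,\ldots,\infty\}$, there is a static rule with random weights whose expected number of errors on every configuration $x$ is at most
\begin{align}\label{detbound}
C\,\mathsf{B}_i\Big(C\beta\big(\cut(x)+|\mathcal{E}|/\tau\big)\Big)+\delta N .
\end{align}
It uses at most $Ci\log(1/\delta)$ observations per agent, followed by $\min\{6\tau,3N\}$ rounds of communication. Each link carries at most $C\beta\log(1/\delta)$ real numbers in total, in expectation. With unrestricted messages, $\diam(\mathcal{G})$ rounds of communication suffice.
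\end{enumerate}
\end{Thm}
\begin{proof}{\em See} Appendix \ref{appD}.\end{proof}

Take $\tau=\infty$. Without knowing $K$, the rule then makes, on configurations with cut at most $K$, no more than $\delta N$ plus a constant times the minimax number of errors at time $i$ for cut $C\beta K$.

\begin{Cor}\label{iff}{\bf (Criterion for learning)}.
Consider networks with $N\to\infty$ that exclude a fixed minor and have fixed $M$ and $\Gamma$. Let $K_N$ be budgets, and let $i_N$ be times with $\diam(\mathcal{G})=o(i_N)$. The following are equivalent.
\begin{enumerate}
\item For every constant $c\ge1$, some strategy makes $o(N)$ expected errors at time $\lceil i_N/c\rceil$, uniformly over $\cut(x)\le cK_N$.
\item The same holds for static rules.
\item For every constant $c\ge1$, $\mathsf{B}_{\lceil i_N/c\rceil}(cK_N)=o(N)$.
\end{enumerate}
\end{Cor}
\begin{proof}
Clearly 2) implies 1), and 1) implies 3) by the first part of Theorem \ref{det}. Assume 3), and fix $c$ and $\delta$. Apply the second part with $\tau=\infty$ and $i=\lceil i_N/c'\rceil$, for a sufficiently large constant $c'\ge C\beta c$. For large $N$, the rule finishes by time $i_N/c$ and makes $o(N)+\delta N$ errors. Letting $\delta\to0$ slowly gives 2).
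\end{proof}

\section{Examples}
\begin{Exa}{\bf (One disagreeing link)}.
Let $M=2$, and take two equal cliques with different true hypotheses. In each clique, half of the agents are uninformative and the others share an informative model with full support. The first clique has the larger KL divergence. One edge joins two uninformative agents in different cliques.

By \cite[Thms.~1 and 2]{sasl}, SASL keeps every link, and all cooperative beliefs concentrate on the hypothesis of the first clique. Uninformative agents have uniform local beliefs and never override this conclusion. Thus $N/4$ agents are wrong in the limit. In contrast, for large $i$ every nonempty blind set has boundary at least $N/4$. For large $N$, bound \eqref{detbound} with $\tau=\infty$ therefore equals $\delta N$.
\end{Exa}

\begin{Exa}{\bf (Learning before private data are conclusive)}.
On a large square grid, let $M=2$, $b_k=b\ll1$ and $\cut(x)\le\epsilon N$. Sets of at most $N/2$ vertices satisfy $|\partial S|\ge\sqrt{|S|}$, so $\mathsf{B}_i(K)\le K/\sqrt{ib}$ when $Nib\ge2$. With $\tau=i$, the fraction of errors is at most
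\[
C(\epsilon+1/i)/\sqrt{ib}+\delta .
\]
Any fixed accuracy is thus reached in time $O(\epsilon^2/b+b^{-1/3})$. An isolated agent needs time of order $1/b$. For Gaussian data, the general guarantee of \cite{yu} requires time of order $\epsilon\log N/b$.
\end{Exa}

\begin{Exa}\label{needgamma}{\bf (The dependence on $\Gamma$ is necessary)}.
Take a star with an uninformative center and $n\to\infty$ leaves. Each leaf disagrees with the center with probability at most a fixed $r>0$. Under $\theta_1,\theta_2,\theta_3$, the leaves observe unit-variance Gaussians with means $-\mu,\mu,n$, where $\mu=n^{-1/4}$.

After one round, the center recognizes all $\theta_3$ leaves with probability $1-o(1)$. It declares $\theta_3$ if they form a majority, and otherwise uses the sign of the sum over the other leaves. At most a quarter of the leaves disagree with probability at least $1-4r$, so the error is at most $4r+o(1)$.

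Now consider a static comparison of $\theta_1$ and $\theta_2$ at any fixed time $i$. Normalize it to a weighted average of observations, with total weight $w_\ell$ on leaf $\ell$. If its variance is at least $\mu^2$, it fails with probability above $0.15$ when all agents have hypothesis $\theta_1$. Otherwise $\|w\|_2^2<i\mu^2\to0$. Give the center $\theta_1$, and independently give each leaf $\theta_3$ with probability $r$ and $\theta_1$ otherwise. The weight on $\theta_3$ leaves tends to $r$ in probability, so the comparison fails with probability tending to one. As $r$ is arbitrary, Corollary \ref{each} cannot hold with constants independent of $\Gamma$.
\end{Exa}

\section{Conclusions}
For well-conditioned likelihoods and prior knowledge given by pairwise disagreement bounds, and up to a constant factor in time, the minimax value of adaptive weights is at most a constant for each agent. For the whole network it is $\Theta(\log N)$ on the worst graph. These are worst-case statements. They do not rule out larger gains under a particular known prior, and Example \ref{needgamma} shows that screening matters when signal strengths differ greatly across hypotheses. Our weights are designed offline from the graph and the numbers $b_k$. Outside the setting of Corollary \ref{local}, we leave open when they can be designed from local knowledge.

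\appendices
\section{Proof of Lemma \ref{prior}}\label{appA}
Let the pair be $\{\theta,\theta'\}$ and write $r_k(d)=2^{-j_k}$. Draw a uniformly random order of $\mathcal{T}$ and, independently, $u$ uniform on $(\frac14,\frac12)$.

At each scale $2\le j\le\max_{k\in\mathcal{T}}j_k$, assign each agent $a$ to the first $c\in\mathcal{T}$ with $d(c,a)\le u2^{-j}$, if there is one. The agents assigned to one $c$ form a {\em cell} of scale $j$. Independently, {\em flip} each cell of scale $j$ with probability $2^{-j}$. Set $\bx_a=\theta$ if $a$ lies in an even number of flipped cells, and $\bx_a=\theta'$ otherwise. This defines $\pi$.

{\em Proof of \eqref{stretch}.} Agents $a,b$ disagree only if some flipped cell contains exactly one of them. At scale $j$ there are at most two cells containing exactly one of them. There are none unless the first center whose ball meets $\{a,b\}$ captures only one of the two.

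Rank the centers by increasing $m_c=\min\{d(c,a),d(c,b)\}$. For the center $c$ of rank $t$ to play this role, it must precede all centers of smaller rank in the random order, which has probability $1/t$. Independently, $u2^{-j}$ must lie in $J_c=[m_c,m_c+d(a,b))$. The variable $u2^{-j}$ is uniform on $(2^{-j-2},2^{-j-1})$, and these intervals are disjoint. Hence
\[
\sum_j2^{-j}\,\mathbb{P}(u2^{-j}\in J_c)\le4\,d(a,b).
\]
Summing over centers gives $\pi(\bx_a\ne\bx_b)\le\sum_{t\le s}\frac2t\cdot4d(a,b)$, which is \eqref{stretch}.

{\em Proof of \eqref{forced}.} Fix $k\in\mathcal{T}$ and put $r=r_k(d)$. Since $k$ is itself a center, it lies in a cell $S$ of scale $j_k$. The triangle inequality gives $S\subseteq\mathcal{B}_d(k,r)$.

Reveal the order, $u$, and every flip except that of this cell. Two configurations remain, with probabilities $1-r$ and $r$. They differ by exchanging $\theta$ and $\theta'$ on $S$, and in particular at $k$. Let $P_0,P_1$ be the corresponding laws of the observations available to $k$. By Assumption \ref{asm} and \eqref{radius},
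\[
\mathbb{E}_{P_1}\sqrt{dP_1/dP_0}\le e^{\Gamma I_k(S)}\le r^{-1/4}.
\]
Using Markov's inequality, the conditional error of any decision is at least
\begin{align*}
\int\min\{(1-r)dP_0,\,r\,dP_1\}&\ge r\,P_1\Big(\frac{dP_1}{dP_0}\le\frac{1-r}{r}\Big)\\
&\ge r\Big(1-\frac{r^{1/4}}{\sqrt{1-r}}\Big).
\end{align*}
For $r\le1/4$, the last factor is at least $1-\sqrt{2/3}>1/6$. Averaging over the revealed variables proves \eqref{forced}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{appB}
{\em Upper bound.} If $\pi$ is admissible, then $d_\pi(k,\ell)=\pi(\bx_k\ne\bx_\ell)$ belongs to $\mathcal{M}$. Fix an agent $k$, a pair and $w\in\mathcal{W}_k$, with weights as in step 2 of the algorithm. Put $z=z_k(w)$ and
\[
\gamma(x)=1-\sum_\ell w_\ell+\sum_\ell w_\ell\,\mathbb{I}_{x_\ell\ne x_k}.
\]
Let $E_k$ be the event that $x_k$ belongs to the pair and does not win the comparison. Suppose $\gamma(x)\le1/(2\Gamma)$, so that $w\ne0$. In Lemma \ref{chernoff} we have $a_\ell n_\ell b_\ell=4w_\ell/z$. Since $\Gamma\ge1$ and $e^{-1/z}\le z$,
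\[
\mathbb{P}_x(E_k)\le e^{-4(1-\Gamma\gamma(x))/z}\le e^{-2/z}\le\phi(z).
\]
Markov's inequality for $\gamma(\bx)$ now gives
\begin{align}\label{pairerror}
\mathbb{P}_\pi(E_k)\le2\Gamma\,\mathbb{E}_\pi\gamma(\bx)+\phi(z)\le2\Gamma F_k(w,d_\pi).
\end{align}
Agent $k$ is correct unless $E_k$ occurs for one of the $\binom M2$ pairs. Multiplying by $v_k$ and summing proves the second bound in \eqref{twosided}.

{\em Lower bound.} Fix a pair attaining $\mathsf{U}_i(v)$. The objective in \eqref{program} is continuous, convex in the weights and affine in $d$, and both domains are compact and convex. By the minimax theorem, some $d\in\mathcal{M}$ satisfies
\[
\mathsf{U}_i(v)=\sum_kv_k\min_{w\in\mathcal{W}_k}F_k(w,d).
\]
We claim that each minimum is at most $4r_k$, where $r_k=r_k(d)$. If $r_k=1/4$, take $w=0$. Otherwise let $S=\mathcal{B}_d(k,2r_k)$ and
\begin{align}\label{ballweights}
w_\ell=\mathbb{I}_{\ell\in S}\,I_{\ell k}/I_k(S).
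\end{align}
By maximality of $r_k$,
\[
1/z_k(w)=4\Gamma I_k(S)>\log\frac1{2r_k}>1 .
\]
Thus $\phi(z_k(w))\le2r_k$. Also $\sum_\ell w_\ell=1$ and $\sum_\ell w_\ell d(k,\ell)\le2r_k$, which proves the claim.

Apply Lemma \ref{prior} to $d$ and the support of $v$. Use its prior with probability $1/(8H_s)$, and a constant configuration otherwise. By \eqref{stretch}, this mixture is admissible. By \eqref{forced},
\begin{align}\label{mixture}
\mathsf{R}_i(v)\ge\frac1{48H_s}\sum_kv_kr_k(d).
\end{align}
This inequality holds for every $d\in\mathcal{M}$. For our choice of $d$, the sum is at least $\mathsf{U}_i(v)/4$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{sharp}}\label{appC}
We use the entropy bound $\sum_{j\le n/10}\binom nj\le N^{0.47}$.

{\em Static rules.} Choose $20$ distinct coordinates uniformly, and prescribe independent uniform values for them. Let $A$ be the resulting subcube, and set $\bx=1$ on $A$ and $\bx=-1$ elsewhere. An edge is cut with probability $(20/n)2^{-19}\le1/n$, so this prior is admissible.

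Fix $k$, and condition on its weights if they are random. If all weights vanish, the agent errs. Otherwise normalize them to sum to one, and put $w_\ell=\sum_ta_{\ell k,t}$. Given $x$, the decision is the sign of a Gaussian variable with mean $\sum_\ell w_\ell x_\ell\in[-1,1]$ and variance at least $\sqrt N\|w\|_2^2/i$. If the variance is at least one, the error probability exceeds $0.15$.

Otherwise $\|w\|_2^2\le N^{-0.48}$. By the Cauchy--Schwarz inequality, the agents within $n/10$ hops of $k$ have total weight at most $N^{-0.005}\le1/8$. Given $k\in A$, each farther agent lies in $A$ with probability at most $0.9^{20}<1/8$. Therefore
\[
\mathbb{E}\Big[\sum_{\ell\in A}w_\ell\ \Big|\ k\in A\Big]\le\frac14 .
\]
With conditional probability at least $1/2$, the Gaussian mean is thus nonpositive while $\bx_k=1$. The agent then errs with probability at least $1/2$. Since $\mathbb{P}(k\in A)=2^{-20}$, the first bound follows.

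{\em An adaptive rule.} At time $n+1$, every agent can know the first two observations of all agents. Let $\boldsymbol{y}$ be the vector of first observations. Let $P$ be the orthogonal projection onto the Walsh functions of degree at most $n/10$.

A Walsh function of degree $j$ has Laplacian eigenvalue $2j$, and the Laplacian quadratic form of $x$ equals $4\cut(x)$. Hence $\|x-Px\|_2^2\le20\cut(x)/n$. Label the agents by the signs of $P\boldsymbol{y}$, and let $\boldsymbol{e}$ be the number of wrong labels. Admissible priors have $\mathbb{E}\cut(\bx)\le N/2$, so
\[
\mathbb{E}\boldsymbol{e}\le\mathbb{E}\|P\boldsymbol{y}-\bx\|_2^2\le10N/n+N^{0.97}.
\]

Each agent now gives weight one to the second observation of every agent with the same label, and weight zero to everything else. Call a label class {\em good} if it has at least $N^{0.97}$ members and at most a quarter of them are mislabeled. The pooled sign of a good class agrees with its label except with probability at most $\exp(-N^{0.47}/8)$. Any other class has fewer than $N^{0.97}$ members, or fewer than four times its number of mislabeled members. For large $n$, the expected number of errors is therefore at most $4\mathbb{E}\boldsymbol{e}+2N^{0.97}+1\le41N/n$.\hfill$\blacksquare$

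\section{Proof of Theorem \ref{det}}\label{appD}
\subsection{The lower bound}
Take disjoint blind sets attaining $\mathsf{B}_i(K)$. Independently give each set one of the two hypotheses for which it is blind, with equal probabilities. Give all remaining agents one fixed hypothesis. Every resulting configuration has cut at most $K$.

Reveal all choices except that for one set. The two remaining laws $P_0,P_1$ of all data up to time $i$ satisfy $\int\sqrt{dP_0\,dP_1}>e^{-1}$. Each member of the set therefore errs with probability at least
\[
\frac12\int\min\{dP_0,dP_1\}\ge\frac14\Big(\int\sqrt{dP_0\,dP_1}\Big)^2>\frac1{30}.
\]
Summing over the members of all the sets proves part 1).

\subsection{Plans with small load}
Fix a pair of hypotheses, and put $I_\ell=i\,b_\ell(\theta,\theta')$ and $I(S)=\sum_{\ell\in S}I_\ell$. A {\em plan} consists of the following.
\begin{itemize}
\item Disjoint {\em committees} $Q\subseteq\mathcal{N}$ with $I(Q)\ge1$. Each has a leader and a spanning tree in $\mathcal{G}$, rooted at the leader, of depth at most $\tau$.
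\item A partition of $\mathcal{N}$ into {\em cells}, each served by one committee or unserved. Every cell $S$ either has $I(S)<1$, or is a single agent served by the committee consisting of itself.
\item For each served agent, a simple path of at most $5\tau/2$ edges to the leader of the committee serving it.
\end{itemize}
The {\em route} from a served agent $k$ to a member $\ell$ of its committee $Q(k)$ follows this path and then the tree. Let $f_k(e)$ be the sum of $I_\ell/I(Q(k))$ over the members whose route uses edge $e$. Let $o_k$ be the number of neighbors of $k$ outside its cell. Define
\[
\load(e)=\sum_{k\text{ served}}o_kf_k(e),\quad\load(*)=\sum_{k\text{ unserved}}o_k .
\]

\begin{Lem}\label{plans}{\bf (Random plans)}.
There is a distribution over plans with $\mathbb{E}\load(e)\le C\beta$ for every edge $e$, and $\mathbb{E}\load(*)\le C\beta|\mathcal{E}|/\tau$.
\end{Lem}
\begin{proof}
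There are finitely many plans, so the case $\tau=\infty$ follows by taking a limit of distributions. Let $\tau<\infty$. By the minimax theorem and continuity, it suffices to find, for every strictly positive probability vector $y$ on $\mathcal{E}\cup\{*\}$, a plan with
\begin{align}\label{game}
\sum_ey_e\load(e)+\bar r\load(*)\le C\beta,\qquad\bar r\triangleq\frac{y_*\tau}{|\mathcal{E}|}.
\end{align}
Give edge $e$ the length $y_e+\bar r/\tau$. These lengths sum to one, and a path of length at most $c\bar r$ has at most $c\tau$ edges. Let $d$ be the shortest-path metric, and put
\[
\rho_k=\min\{\rho\ge0:I(\mathcal{B}_d(k,\rho))\ge1\},\quad r_k=\min\{\rho_k,\bar r\},
\]
with $\min\emptyset=\infty$. Then $|r_a-r_b|\le d(a,b)$. The set $\{\ell:d(k,\ell)<r_k\}$ is empty or connected, and its information is less than one. It therefore has at most $m$ members.

Scan the agents with $\rho_k\le\bar r$ in nondecreasing order of $\rho_k$. Whenever $\mathcal{B}_d(k,\rho_k)$ is disjoint from the earlier committees, make it a committee, with leader $k$ and a shortest-path tree. Every scanned agent $c$ then has a leader $c^\star$ with $\rho_{c^\star}\le\rho_c$ and $d(c,c^\star)\le2\rho_c$. If $\rho_c=0$, its committee is $\{c\}$.

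Draw the cells by Lemma \ref{partition} in Appendix \ref{appE}. If a cell has center $c$ and $\rho_c\le\bar r$, serve it by the committee of $c^\star$, along shortest paths. Otherwise leave it unserved. A cell with $r_c>0$ has information less than one, and a cell with $r_c=0$ is $\{c\}$. Paths to the leader have length at most $5r_c/2\le5\bar r/2$. Hence this is a plan.

For $k$ in a cell with center $c$, we have $r_c\le2r_k$. If $k$ is served, its routes have length at most $7r_c/2\le7r_k$. If it is unserved, then $\bar r=r_c\le2r_k$. The left side of \eqref{game} is thus at most
\[
7\sum_ko_kr_k=7\sum_{\{a,b\}\in\mathcal{E}}(r_a+r_b)\,\mathbb{I}_{a,b\text{ in different cells}} .
\]
By Lemma \ref{partition}, its expectation is at most $C\beta\sum_{\{a,b\}\in\mathcal{E}}d(a,b)\le C\beta$. Some realization therefore satisfies \eqref{game}.
\end{proof}

\subsection{Misled agents form blind sets of small boundary}
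Fix a configuration $x$ and put $\eta=1/(4\Gamma)$. In a given plan, let $\gamma_k$ be the fraction of $I(Q(k))$ contributed by agents that disagree with $k$. Set $\gamma_k=1$ if $k$ is unserved. Call $k$ {\em misled} if $\gamma_k>\eta$, and let $W_S$ be the set of misled agents in cell $S$. An agent that forms its own committee is never misled, so the sets $W_S$ are disjoint and blind.

Within one cell, $\gamma_k$ depends only on $x_k$. Hence an edge of $\partial W_S$ that lies inside $S$ is cut by $x$. Every other edge of $\partial W_S$ leaves the cell at a misled agent. Moreover, a route between disagreeing agents contains a cut edge, so $\gamma_k\le\sum_{e\text{ cut}}f_k(e)$ for every served $k$. These facts give
\begin{align}\label{boundary}
\sum_S|\partial W_S|\le\cut(x)+\load(*)+\frac1\eta\sum_{e\text{ cut}}\load(e).
\end{align}
Under Lemma \ref{plans}, the expectation of the right side is at most $\bar K=C\beta(\cut(x)+|\mathcal{E}|/\tau)$.

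Call a plan {\em good} if the left side of \eqref{boundary} is at most $8\bar K/\eta$. A random plan is good with probability at least $1-\eta/8$. A good plan misleads at most $\mathsf{B}_i(8\bar K/\eta)$ agents.

\subsection{The rule}
Draw $J$ independent plans, and let $\Lambda$ be a positive integer. Agent $k$ gives each of the first $\Lambda i$ observations of agent $\ell$ the weight
\[
a_{\ell k}=\frac1J\sum_{j:\ k\text{ served in plan }j}\frac{\mathbb{I}_{\ell\in Q_j(k)}}{I(Q_j(k))}\in[0,1].
\]
These weights depend on neither $x$ nor the data.

By the Chernoff bound, fewer than $\eta J/2$ plans fail to be good, except with probability at most $(e/4)^{\eta J/2}$. Outside this exceptional event, an agent misled by more than $\eta J$ plans is misled by more than $\eta J/2$ good plans. There are at most $(2/\eta)\mathsf{B}_i(8\bar K/\eta)$ such agents.

For every other agent, the average of $\gamma_k$ over the plans is at most $2\eta=1/(2\Gamma)$. Suppose its true hypothesis belongs to the pair. In the sum in Lemma \ref{chernoff}, a plan that serves $k$ contributes $(\Lambda/J)(1-\Gamma\gamma_k)$. A plan that does not serve $k$ contributes $0\ge(\Lambda/J)(1-\Gamma\gamma_k)$. The comparison therefore fails with probability at most $e^{-\Lambda/2}$.

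Do this for every pair. The expected number of errors is at most
\[
\binom M2\Big(8\Gamma\,\mathsf{B}_i(32\Gamma\bar K)+N(e/4)^{\eta J/2}+Ne^{-\Lambda/2}\Big).
\]
Choosing $J$ and $\Lambda$ of order $\log(1/\delta)$, with constants depending on $M$ and $\Gamma$, proves \eqref{detbound}.

Each plan is executed in three stages.
\begin{enumerate}
\item Each committee sums its log-likelihood ratios along its tree, and the leader divides the sum by $I(Q)$. Committees are disjoint, so this uses at most one number per link.
\item The leader sends the result along the path of each agent $k$ that it serves and that has $o_k\ge1$. Since $f_k(e)=1$ on that path, link $e$ carries at most $\load(e)$ numbers.
\item Each served cell floods the result internally, starting from these agents, and from the leader if it lies in the cell. This uses at most two numbers per link.
\end{enumerate}
In stage 3, every agent is within $5\tau/2$ internal hops of a starting point: follow its path until it reaches the leader or is about to leave the cell. The stages take at most $\tau$, $5\tau/2$ and $5\tau/2$ rounds, and each takes at most $N$ rounds. Running all plans in parallel gives the stated bounds. With unrestricted messages, all local sums can instead be flooded in $\diam(\mathcal{G})$ rounds.\hfill$\blacksquare$

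\section{Auxiliary Results}\label{appE}
We use the following theorem of Klein, Plotkin and Rao \cite{kpr}, with the constant of Fakcharoenphol and Talwar \cite{ft}. Suppose a graph with positive edge lengths and shortest-path metric $d$ excludes the complete graph on $q$ vertices as a minor. Then, for every $\Delta>0$, it has a random partition into sets of $d$-diameter at most $\Delta$ that separates any $a,b$ with probability $O(q^2)\,d(a,b)/\Delta$.

\begin{Lem}\label{partition}{\bf (Partitions of variable scale)}.
Let $d$ be a shortest-path metric on $\mathcal{G}$ with positive edge lengths. Let $r_k\ge0$ satisfy $|r_a-r_b|\le d(a,b)$, and suppose each set $\{\ell:d(k,\ell)<r_k\}$ has at most $m$ members. There is a random partition in which each cell lies in $\mathcal{B}_d(c,r_c/2)$ for some center $c$, and
\[
(r_a+r_b)\,\mathbb{P}(a,b\text{ in different cells})\le C\beta\,d(a,b).
\]
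Here $\beta=\log(3+m)$, or $\beta=q^2$ in the excluded-minor case.
\end{Lem}
\begin{proof}
Put $r=\max\{r_a,r_b\}$. The inequality is trivial if $d(a,b)\ge r/2$. We may thus assume $d(a,b)<r/2$, so that $r_a,r_b>r/2>0$.

{\em General graphs.} Draw a random order of all agents and, independently, $u$ uniform on $(0,\frac12)$. Assign $k$ to the first $c$ with $d(c,k)\le ur_c$. Such a center exists, since $c=k$ qualifies.

If $c$ can capture $a$, then $d(c,a)<r_c/2$, and hence $r_c/2<r_a<3r_c/2$. It follows that $d(c,a)<r_a$ and $r_c>r/3$. The same holds for $b$, so at most $2m$ centers are relevant. Rank them by increasing $\min\{d(c,a),d(c,b)\}/r_c$.

The agents are separated only if the first center to capture either one captures just one. For the center of rank $t$, this requires it to precede all centers of smaller rank. It also requires $u$ to lie in an interval of length at most $d(a,b)/r_c$. The separation probability is thus at most $6H_{2m}\,d(a,b)/r$.

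{\em Excluded minors.} Agents with $r_k=0$ form singleton cells. Draw $\xi$ uniform on $[0,1)$, and place each other agent $k$ in layer $\lfloor\log_2r_k-\xi\rfloor$. Split layer $j$ by the partition quoted above, with $\Delta_j=2^{j+\xi-1}$. Members of that layer satisfy $r_k/4<\Delta_j\le r_k/2$, so any member of a cell can serve as its center.

Agents $a,b$ lie in different layers with probability at most $|\log_2(r_a/r_b)|\le3d(a,b)/r$. Given that they share a layer, they are separated with probability $O(q^2)\,d(a,b)/r$.

In both cases, multiplying by $r_a+r_b\le2r$ completes the proof.
\end{proof}

\end{document}
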